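# Learning Bounded-Depth Coalition Interactions with a Near-Optimal Number of Quantum Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

In a networked system with coalition-based interactions, the inputs of a node are divided into disjoint coalitions, and the node becomes active when some coalition is unanimous. Adiga et al. (2020) showed that learning one such function with $q$ inputs takes $\Theta(q\log q)$ classical adaptive queries. We show that its bounded-error quantum query complexity is $\sqrt q$, up to polylogarithmic factors. The upper bound extends to coalitions nested to any fixed depth, that is, to all constant-depth monotone read-once AND/OR formulas. It also holds when the $q$ inputs are hidden among $N$ variables, with factors polylogarithmic in $N$. Some restriction on depth is necessary, since depth $d\le q$ requires $\Omega(\sqrt{qd})$ queries. For an $n$-node system of maximum degree $\Delta$ whose local functions are such constant-depth formulas, $\Delta^{5/2}\,\mathrm{polylog}(n)$ quantum successor queries recover both the network and the functions. The exponent $5/2$ is optimal even when the network is known.

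## 1 Introduction

**Motivation.** Adiga et al. (2020) model group influence in a social network by **partitioned monotone DNF** (PM-DNF) functions, such as $x_1x_4+x_2x_3x_6+x_5$. Each product term is a coalition of neighbors. They ask how many experiments are needed to identify the coalitions. For one function with $q$ inputs, their answer is $\Theta(q\log q)$. For a known network $G$ with maximum degree $\Delta$, they give an upper bound of $O(\chi(G^2)\Delta\log\Delta)$, where $\chi(G^2)$ is the chromatic number of the square of $G$.

Their lower bound rests on the fact that each response is one bit. This argument does not apply when the system can be run on a superposition of configurations, as is possible in principle when it is given as a simulation program. We determine the query complexity in that setting, up to polylogarithmic factors.

Evaluating a *known* PM-DNF function on an unknown input takes $\Theta(\sqrt q)$ quantum queries. We show that essentially the same number of queries identifies an *unknown* function, although its description may have $\Theta(q\log q)$ bits. The first fact is used to prove the second.

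**Summary of results.** The notation $\tilde O$ hides a power of the logarithm of the number of variables. This power depends on the depth, which is fixed in all our upper bounds. Algorithms may err with small probability, and only queries are counted.

1. **Learning one local function.** A monotone read-once AND/OR formula of fixed depth that depends on at most $q$ of $N$ variables can be learned exactly with $\tilde O(\sqrt q)$ quantum membership queries (Theorem 3). PM-DNF functions are the case of depth two. Functions that require $k$ unanimous coalitions can be learned with $\tilde O(k\sqrt q)$ queries (Corollary 1).

2. **Lower bounds.** PM-DNF functions require $\Omega(\sqrt q)$ queries. Formulas of depth $d\le q$ require $\Omega(\sqrt{qd})$, so unrestricted nesting requires $\Omega(q)$ (Theorem 1).

3. **Learning a whole system.** For local functions of fixed depth, $\tilde O(\chi(G^2)\sqrt\Delta)$ quantum successor queries suffice when the network is known. When only the degree bound $\Delta$ is known, $\tilde O(\Delta^{5/2})$ queries recover the network as well (Theorem 4). Some known networks with PM-DNF functions require $\Omega(\Delta^{5/2})$ queries (Theorem 2).

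The main tool is a circuit that rotates all the inputs of an unknown formula at once while forbidding every move that changes its value (Lemma 1). Its cost is governed by the approximate degree of the formula. Under the constraint that no coalition becomes unanimous, the coalitions evolve independently. One run therefore makes progress on all of them, although we do not yet know which variables belong together.

**Related work.** Active queries for networked dynamical systems were introduced in (Adiga et al. 2018) and extended to unknown topologies in (Rosenkrantz et al. 2022). Angluin, Hellerstein, and Karpinski (1993) learn monotone read-once formulas from polynomially many classical membership queries. Our use of maxterms to expose a formula follows their approach. Balkanski, Hanguir, and Wang (2022) learn PM-DNF functions, which they call hypermatchings, with a near-linear number of classical queries in few rounds. General comparisons of quantum and classical exact learning appear in (Servedio and Gortler 2004; Arunachalam, Gilani, and Mande 2026).

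The closest quantum results concern coalitions of size one or two. Learning a hidden OR of $q$ variables is the group testing problem. For it, Ambainis and Montanaro (2014) proved a lower bound of $\Omega(\sqrt q)$, and Belovs (2015) proved a matching upper bound. When all coalitions have size two, the problem is to learn a hidden matching. Montanaro and Shao (2022) solved it with $\tilde O(q^{3/4})$ queries, and Ferber and Hardiman (2024) improved this to $\tilde O(\sqrt q)$. To our knowledge, no sublinear bound was known for coalitions of unrestricted sizes, or for formulas of depth three or more.

Evolution confined to a subspace is known as quantum Zeno dynamics (Facchi and Pascazio 2002). It has been used to enforce constraints in optimization (Herman et al. 2023). Our implementation combines the transport equation of Kato (1950), the interaction picture as used by Low and Wiebe (2018), and the method of Berry et al. (2015). What we add is a cost bound in terms of approximate degree, achieved by a circuit that need not know the relevant variables. The sensitivity estimate in Lemma 3 is a biased, read-once analogue of a bound of Boppana (1997).

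## 2 Definitions and Problem Formulations

**Model for networked systems.** A **synchronous dynamical system** (SyDS) consists of an undirected graph $G$ on $n$ nodes and a Boolean **local function** $f_v$ for each node $v$. The variables on which $f_v$ depends are exactly the states of $v$ and its neighbors. The **successor** of a configuration $x\in\{0,1\}^n$ is $(f_v(x))_v$. The square $G^2$ joins distinct nodes whose distance in $G$ is at most two.

**Coalition formulas.** We write $\mathrm{Var}(g)$ for the set of variables on which $g$ depends, and call $|\mathrm{Var}(g)|$ the **size** of $g$.

**Definition 1.** Let $\Sigma_0=\Pi_0$ be the set of single variables. A $\Sigma_d$ formula is an OR of one or more $\Pi_{d-1}$ formulas on disjoint sets of variables. A $\Pi_d$ formula is an AND of one or more $\Sigma_{d-1}$ formulas on disjoint sets of variables. For $d\ge1$, both classes also contain the constants. A **coalition formula of depth $d$** is a member of $\Sigma_d\cup\Pi_d$.

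These are the monotone read-once AND/OR formulas of depth at most $d$. For $d\ge1$, both classes are closed under fixing variables, and both are contained in $\Sigma_{d+1}$. Negating all inputs and the output exchanges $\Sigma_d$ and $\Pi_d$. We refer to this as **duality**.

**Example 1.** The nonconstant members of $\Sigma_2$ are the PM-DNF functions. The $\Sigma_3$ formula $(x_1+x_2)(x_3+x_4)+x_5x_6$ has a coalition formed by two households, each of which can be represented by either member.

**Quantum active query model.** A **membership query** to $g$ is the unitary
$$O_g:\ |x\rangle|z\rangle\mapsto|x\rangle|z\oplus g(x)\rangle,$$
where $z$ is the **answer qubit**. A **successor query** is $\prod_v O_{f_v}$, with one answer qubit for each node. If the answer qubit is $|+\rangle$, then $O_g$ does nothing. If it is $|-\rangle$, then $O_g$ applies the phase $(-1)^{g(x)}$. Thus one query implements a controlled phase.

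**Conventions.** Let $N$ bound the number of variables. We may assume that $N$ is large in terms of $d$. An error is **negligible** if it can be made at most $N^{-c}$, for any prescribed constant $c$, by adjusting the hidden constants. An event holds **with high probability** (w.h.p.) if it fails with negligible probability. We put $\ell=\lceil C\log N\rceil$ for a large constant $C$. Our algorithms make polynomially many subroutine calls, so the sum of their negligible errors is negligible.

**Known results.** We use Grover search (Grover 1996), the inequalities of Bernstein and Markov for derivatives of polynomials, and the following three facts.

**Fact 1** (Ambainis 2002). *Consider oracles indexed by $z\in\{0,1\}^M$. Let $l(z,x)$ be the number of one-bit changes to $z$ that alter the response to query $x$. Suppose $l(z,x)\,l(z',x)\le\lambda$ whenever $z$ and $z'$ differ in one bit and give different responses to $x$. Then determining $z$ with probability $2/3$ takes $\Omega(M/\sqrt\lambda)$ quantum queries.*

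This is the adversary bound applied to the parity of $z$.

**Fact 2** (Høyer, Mosca, and de Wolf 2003; Beals et al. 2001). *For fixed $d$ and $0<\gamma\le1/3$, a coalition formula of depth $d$ and size at most $w$ is approximated within $\gamma$, on all Boolean inputs, by a real polynomial of degree $O(\sqrt w\log(1/\gamma))$.*

**Fact 3** (Berry et al. 2015). *Suppose a unitary $W$ is within $\eta$ in operator norm of $\sum_u c_uW_u$, where the $W_u$ are unitary and $\sum_u|c_u|\le2$. Then $W$ can be implemented with error $O(\sqrt\eta)$ by three applications of $\sum_u|u\rangle\langle u|\otimes W_u$ or its inverse, together with workspace unitaries that depend only on the coefficients.*

Here we may add cancelling multiples of the identity to make the sum of the $|c_u|$ exactly $2$.

## 3 Lower Bounds Under the Quantum Query Model

**One local function.** We hide independent bits in disjoint parts of an OR.

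**Theorem 1.** *Learning a PM-DNF function with $q\ge2$ inputs takes $\Omega(\sqrt q)$ quantum membership queries. For $3\le d\le q$, learning a coalition formula of depth $d$ and size at most $q$ takes $\Omega(\sqrt{qd})$ queries. Both bounds hold even if the relevant variables are known.*

**Proof.** For the first bound, form $M=\lfloor q/2\rfloor$ pairs of variables, leaving any extra variable as a singleton coalition. Bit $z_i$ decides whether pair $i$ is one coalition or two. If the response to $x$ is $1$, then $l(z,x)\le1$, and otherwise $l(z,x)\le M$. Fact 1 gives $\Omega(\sqrt M)$.

For the second bound, let $m=\lfloor(d-1)/2\rfloor$. Let $F_{m+1}$ be a variable, and let a hidden bit choose between
$$F_i=a_i+b_iF_{i+1}\qquad\text{and}\qquad F_i=b_i(a_i+F_{i+1}),\qquad 1\le i\le m.$$
Both expressions equal $F_{i+1}$ when $(a_i,b_i)=(0,1)$, and both ignore $F_{i+1}$ otherwise. So on each input, $F_1$ depends on at most one hidden bit.

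Take the OR of $k=\lfloor q/(2m+1)\rfloor$ disjoint copies of $F_1$, each with its own hidden bits. Then $l(z,x)\le k$ always, and $l(z,x)\le1$ when the response is $1$. Fact 1 gives $\Omega(mk/\sqrt k)=\Omega(\sqrt{qd})$. ■

**All local functions.** We construct a network in which each configuration is informative for at most one node.

**Theorem 2.** *For $\Delta\ge18$ and $n\ge\Delta^3$, there is an $n$-node graph of maximum degree at most $\Delta$ on which learning all PM-DNF local functions takes $\Omega(\Delta^{5/2})$ quantum successor queries, even if the graph is known.*

**Proof.** Let $m=\lfloor\Delta/9\rfloor$. Create a **principal** node for each $v=(v_1,v_2)\in[m]^2$, and attach $m$ pendant nodes to it. Each pendant node carries a hidden bit. For $e\in\{1,2\}$, $c\in\{0,1\}$ and distinct $a,b\in[m]$, create a **key** node $\kappa(e,c,a,b)$ adjacent to all principal nodes with $v_e\in\{a,b\}$. All degrees are at most $9m$, and there are at most $\Delta^3$ nodes. Add isolated nodes as needed.

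The function of a principal node $v$ has the following coalitions.

- The node $v$ and each key $\kappa(e,c,a,v_e)$ are singletons.
- For each $c\in\{0,1\}$, one coalition consists of all keys $\kappa(e,c,v_e,b)$ and the pendant nodes of $v$ with hidden bit $c$.

Every other node uses the OR function.

The response of $v$ can depend on hidden bits only if its singleton keys are all $0$ and, for some $c$, its keys $\kappa(e,c,v_e,b)$ are all $1$. Two principal nodes $v,v'$ cannot both meet this condition. Indeed, if $v_e\ne v'_e$, then $\kappa(e,c,v_e,v'_e)$ would have to be both $1$ and $0$.

Hence $l(z,x)\le m$. If the one informative node responds $0$, then $l(z,x)\le2$, because the pendant node being moved must be the only zero in its coalition. Fact 1 with $M=m^3$ and $\lambda=2m$ completes the proof. ■

## 4 Rotating the Inputs Under a Constraint

### 4.1 A circuit for constrained rotation

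Let $A_i=|1\rangle\langle0|-|0\rangle\langle1|$ act on variable $i$, and let $A=\sum_iA_i$. The sum is over the **free** variables, meaning those that have not been fixed to constants. The rotation $e^{\theta A}$ sends each free qubit from $|0\rangle$ to $\cos\theta\,|0\rangle+\sin\theta\,|1\rangle$.

For a function $g$ of the free variables, let $Z$ be the diagonal matrix with entries $(-1)^{g(x)}$, and put
$$A_g=\tfrac12(A+ZAZ).$$
Thus $A_g$ is obtained from $A$ by deleting the entries that join inputs with different values of $g$. The unitary $e^{\theta A_g}$ preserves the value of $g$.

We call a circuit **oblivious** if it consists only of queries, unitaries on a workspace containing the answer qubit, and uncontrolled rotations $e^{\alpha A}$ by predetermined angles.

**Lemma 1.** *For every $w\le N$ and $\theta\in[0,\pi/2]$, there is an oblivious circuit with $\tilde O(\sqrt w)$ queries that implements $e^{\theta A_g}$ with negligible error, for every coalition formula $g$ of depth $d$ and size at most $w$. Its rotation angles sum to $\theta$.*

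**Proof.** Put $Z(\alpha)=e^{-\alpha A}Ze^{\alpha A}$ and $W(\alpha)=e^{-\alpha A}e^{\alpha A_g}$. Differentiation gives
$$W'(\alpha)=\tfrac12Z'(\alpha)Z(\alpha)\,W(\alpha),\qquad W(0)=I.\tag{1}$$
It suffices to implement $W(\theta)$ and then apply $e^{\theta A}$.

*Approximating $Z(\alpha)$ by a polynomial in $\alpha$.* By Fact 2, $Z$ is within a negligible $\gamma$ of a diagonal matrix $\tilde Z$ whose entries are given by a polynomial of degree at most $D=O(\sqrt w\log N)$. Each monomial acts on at most $D$ qubits. Therefore $\tilde Z(\alpha)=e^{-\alpha A}\tilde Ze^{\alpha A}$ is a trigonometric polynomial of degree at most $2D$ and norm at most $2$. Bernstein's inequality, applied between any two unit vectors, bounds the norm of its $j$th derivative by $2(2D)^j$.

Let $r=\lceil\log N\rceil$ and consider an interval $I_0=[\alpha_0,\alpha_0+1/(2D)]$. Let $Y$ be the Taylor polynomial of degree $r-1$ for $\tilde Z(\alpha)$ at $\alpha_0$. Since $\|A\|\le N$, on $I_0$ we have
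$$\|Z(\alpha)-Y(\alpha)\|\le\gamma+\frac2{r!},\qquad \|Z'(\alpha)-Y'(\alpha)\|\le2N\gamma+\frac{4D}{(r-1)!}.$$
Both errors are negligible.

*Interpolating.* Choose $\alpha_1,\dots,\alpha_r\in I_0$ to maximize the absolute value of their Vandermonde determinant. Their Lagrange basis polynomials then satisfy $|L_i|\le1$ on $I_0$. Markov's inequality gives $|L_i'|\le4Dr^2$ there. Since $Y(\alpha)=\sum_iL_i(\alpha)Y(\alpha_i)$, the generator in (1) is negligibly close on $I_0$ to
$$\tfrac12\sum_{i,j}L_i'(\alpha)L_j(\alpha)\,Z(\alpha_i)Z(\alpha_j).\tag{2}$$
The absolute values of the coefficients in (2) sum to at most $2Dr^4$.

*Implementing one segment.* Divide $[0,\theta]$ into $O(Dr^4)$ segments of length at most $1/(4Dr^4)$. On the segment starting at $\alpha_0$, expand the evolution generated by (2) as a series of time-ordered integrals, and truncate it at order $r$. The result is negligibly close to the unitary evolution (1) over that segment. It is a linear combination of words of length at most $2r$ in $Z(\alpha_1),\dots,Z(\alpha_r)$. Its coefficients do not depend on $g$, and their absolute values sum to at most $e^{1/2}<2$.

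By Fact 3, it remains to apply a word whose name is stored in the workspace. For each position in the word and each $i\le r$, do the following:

1. Apply $e^{\alpha_iA}$.
2. Apply $Z$, controlled on the word having letter $i$ at this position.
3. Apply $e^{-\alpha_iA}$.

This procedure is oblivious, uses $2r^2$ queries, and has total rotation angle zero. Over all segments, we use $O(Dr^6)=\tilde O(\sqrt w)$ queries. ■

As a first consequence, we recover the group testing bound of Belovs (2015), up to logarithmic factors, by an oblivious circuit.

**Lemma 2.** *Let $g$ be the OR of a possibly empty set $S$ of at most $w$ free variables. The circuit of Lemma 1 with $\theta=\pi/2$ maps $|0\cdots0\rangle$, with negligible error, to the basis state whose zeros are exactly $S$.*

**Proof.** The matrix $A_g$ is the sum of a term acting on $S$ and the matrices $A_i$ for $i\notin S$. The first term annihilates the all-zero state of $S$. Every other qubit is rotated to $|1\rangle$. ■

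We also use Lemma 2 **coherently**. Suppose $S=S(y)$ depends on other qubits $y$ that act only as controls. Run the circuit, add the indicator vector of $S(y)$ to an output register, and run the circuit backwards. This computes $S(y)$ in superposition, with negligible error and a restored workspace.

### 4.2 The progress made by one rotation

Call $\theta$ a **random angle** if $\ln\theta$ is uniform on $[-\ln N,\ \ln(\pi/4)]$.

**Lemma 3.** *Let $h$ be a coalition formula of depth $d$ whose root is an AND gate. Let $y,y'$ be variables below different children of the root. Choose a random angle $\theta$, measure $e^{\theta A_h}|0\cdots0\rangle$, and fix to $1$ the variables measured as $1$. With probability at least $(\log N)^{-O(d)}$, the restricted function is independent of at least one of $y$ and $y'$.*

**Proof.** We bound the sensitivity of $h$, use this bound to compare constrained and unconstrained rotation, and then find a good range of angles. Remove gates with one child, so that there are at most $N$ gates.

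*Sensitivity.* Set each variable to $1$ independently with probability $p=\sin^2\alpha$, where $0<\alpha\le\pi/4$. For a node $v$ of the formula, let $a_v$ and $b_v=1-a_v$ be the probabilities that $v$ is $1$ and $0$. Let $s_v(x)$ count the variables whose change from $0$ to $1$ changes $v$ from $0$ to $1$. Define
$$J_v=p\,\mathbb E[s_v]=p(1-p)\frac{da_v}{dp}.$$

Put $\Lambda=20\ln N$. For $0<a\le1$,
$$a\ln(1/a)\le\Lambda\big(a(1-a)+N^{-10}\big),\tag{3}$$
as one checks separately for $a\ge1/2$, for $N^{-10}\le a<1/2$, and for $a<N^{-10}$.

We claim that $J_v\le\Lambda^{j}(a_vb_v+m_vN^{-10})$ if the subtree at $v$ has height $j$ and $m_v$ gates. For a leaf, $J_v=a_vb_v$. For an AND gate with children $c$, induction gives
$$J_v=\sum_cJ_c\prod_{c'\ne c}a_{c'}\le\Lambda^{j-1}\Big(a_v\sum_cb_c+(m_v-1)N^{-10}\Big).$$
The claim follows from $\sum_cb_c\le\ln(1/a_v)$ and (3). For an OR gate, exchange $a$ and $b$. With $K=\Lambda^d$, we obtain
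$$J_v\le K(a_vb_v+N^{-9}).\tag{4}$$

Next we bound $\mathbb E[(ps_h)^2]$. If two distinct variables are both counted by $s_h(x)$, their lowest common ancestor $v$ is an OR gate with value $0$. Let $\rho_v$ be the probability that the variables outside $v$ make the output of $h$ depend on $v$. The ordered pairs with lowest common ancestor $v$ contribute
$$\rho_vb_v\sum_{c\ne c'}\frac{J_c}{b_c}\frac{J_{c'}}{b_{c'}}\le\frac{\rho_vJ_v^2}{b_v}.$$
If $b_v\ge N^{-9}$, this is at most $2K\rho_vJ_v$ by (4). Otherwise the contribution is at most $N^2b_v\le N^{-7}$. Each variable has at most $d$ gates above it, so $\sum_v\rho_vJ_v\le dJ_h$. Adding the diagonal terms gives
$$\mathbb E[(ps_h)^2]\le(1+2dK)J_h+N^{-6}.\tag{5}$$

*Comparison with unconstrained rotation.* Let $\varepsilon=(c_0/(K\ln N))^4$ for a small constant $c_0=c_0(d)$. Let $\theta^*$ be the largest angle in $[0,\pi/4]$ at which $a_h\le\varepsilon$. Since $a_h\le N\alpha^2$, we have $\theta^*\ge\sqrt{\varepsilon/N}\ge2/N$. For $\alpha\le\theta^*$, (4) and (5) give $\mathbb E[(ps_h)^2]=O(K^2\varepsilon)$.

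Write $\psi_\alpha=e^{\alpha A}|0\cdots0\rangle$ and $\phi_\alpha=e^{\alpha A_h}|0\cdots0\rangle$. Let $P$ project onto $h^{-1}(0)$, and let $Q=I-P$. Then
$$\phi'_\alpha=PAP\,\phi_\alpha,\qquad (P\psi_\alpha)'=PAP\,(P\psi_\alpha)+PAQ\psi_\alpha.$$
By monotonicity, the entry of $PAQ\psi_\alpha$ at $x$ is $-\tan\alpha\cdot s_h(x)\psi_\alpha(x)$. Hence, for $\alpha\le\theta^*$,
$$\|PAQ\psi_\alpha\|=\frac{\sqrt{\mathbb E[(ps_h)^2]}}{\sin\alpha\cos\alpha}=O\!\left(\frac{K\sqrt\varepsilon}{\alpha}\right).$$
For $\alpha\le N^{-2}$ we instead use the trivial bound $N$. Since $PAP$ generates a unitary evolution, every $\theta\le\theta^*$ satisfies
$$\|\phi_\theta-\psi_\theta\|\le\|Q\psi_\theta\|+\int_0^\theta\|PAQ\psi_\alpha\|\,d\alpha\le\frac1N+O(K\sqrt\varepsilon\ln N)\le\frac{\varepsilon^{1/4}}4.\tag{6}$$

*A good range of angles.* With probability at least $1/(8K\ln N)$, the random angle lies in $[\theta^*e^{-1/(8K)},\theta^*]$. Fix such an angle. We find an event that makes $y$ or $y'$ irrelevant and has probability at least $\sqrt{\varepsilon/2}$ under $\psi_\theta$.

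If $\theta^*=\pi/4$, take the event $y=1$, which has probability at least $1/4$.

Otherwise $a_h=\varepsilon$ at $\theta^*$. For $\alpha\le\theta^*$, (4) gives
$$\frac{da_h}{d\ln\alpha}=\frac{2\alpha J_h}{\sin\alpha\cos\alpha}\le\pi J_h\le4K\varepsilon,$$
so $a_h\ge\varepsilon/2$ at $\theta$. The children $u,u'$ of the root that contain $y,y'$ satisfy $a_ua_{u'}\ge a_h$. Take the event that the more likely of these two children has value $1$.

In either case, (6) shows that the event has probability at least $\big((\varepsilon/2)^{1/4}-\varepsilon^{1/4}/4\big)^2\ge\sqrt\varepsilon/4$ under $\phi_\theta$. ■

## 5 Upper Bounds Under the Quantum Query Model

### 5.1 Learning many functions with shared queries

Our recursion works on many subformulas at once, before their variables are known. Some of these subformulas may overlap. The following definitions ensure that a failure on overlapping subformulas does not affect the others.

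A **shared oracle** is a unitary $U$ acting on at most $N$ variable qubits, one answer qubit for each of at most $N$ **tasks**, and an environment that the algorithm does not touch. One application of $U$ counts as one query. Each task has its own workspace. A task **idles** by keeping its answer qubit in the state $|+\rangle$.

- A **split** divides the variables, the tasks and the environment into two sides so that $U=U_1\otimes U_2$.
- A side is **faithful** if its factor is $\prod_jO_{g_j}$, with one Boolean function $g_j$ for each of its tasks.
- A task is **isolated with function $g$** if that task and $\mathrm{Var}(g)$ form one side of a split, with factor $O_g$.
- An algorithm that outputs sets of variables for the tasks is **separating** if, for each fixed split, w.h.p. every set lies on the same side as its task.

**Definition 2.** A **$(\mathcal C,w)$-finder** is a separating algorithm with the following property. For each isolated task with function $g\in\mathcal C$, w.h.p. it outputs $\mathrm{Var}(g)$ if $g$ has size at most $w$, and "large" otherwise.

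**Lemma 4.** *Let $\beta\ge1$. At the cost of a factor $O(\beta\log N)$ in queries, a $(\mathcal C,w)$-finder can be made correct for every task on a faithful side whose function is in $\mathcal C$ and shares variables with at most $\beta$ other functions on that side. The resulting algorithm is separating.*

**Proof.** Repeat the following $O(\beta\log N)$ times. Select each task independently with probability $1/(10\beta)$, let the others idle, and run the finder on the selected tasks. At the end, each task outputs its most frequent result.

A task as in the statement is selected $\Omega(\log N)$ times w.h.p. Each time, it is isolated with probability at least $9/10$. By a Chernoff bound, most of its results are correct. Every output is an output of the finder, so the algorithm is separating. ■

### 5.2 Finding a blocking set

A set $T\subseteq\mathrm{Var}(g)$ is a **blocking set** (or maxterm) of a nonconstant $g$ if fixing all other variables to $1$ turns $g$ into the OR of $T$. For a PM-DNF function, a blocking set consists of one member of each coalition.

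The algorithm takes a size bound $w$ and has three substeps. The circuit of Lemma 1 is oblivious, so all tasks can run it together. They share the rotations and the queries, and each uses its own workspace.

**Substep 1: Fixing variables to 1.** Initially all variables are free. Repeat the following $(\log N)^{O(d)}$ times. Set the free variables to $0$, choose one random angle for all tasks, and run the circuit of Lemma 1. Measure the free variables, and fix to $1$ those measured as $1$.

**Substep 2: Assigning variables to tasks.** Each task draws a uniformly random codeword in $\{0,1\}^\ell$. For $i=1,\dots,\ell$, reset the free variables to $0$ and run the circuit of Lemma 2. Tasks whose $i$th bit is $0$ idle during this run. After the run, measure each free variable and append the negation of the result to its record.

A variable is assigned to a task if its record equals the task's codeword, with ties broken arbitrarily. Let $T$ denote the set assigned to a task.

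**Substep 3: Checking the result.** Set all unassigned variables to $1$. Each task checks that $|T|\le w$ and that its response is $0$ when all of $T$ is $0$. It then uses Grover search, with negligible error, to check that raising any one variable of $T$ gives response $1$. The tasks control disjoint sets, so these checks can share queries. A task outputs $T$ if the checks pass, and "large" otherwise.

**Lemma 5.** *This algorithm is separating, uses $\tilde O(\sqrt w)$ queries, and outputs pairwise disjoint sets of size at most $w$. For an isolated task with nonconstant $g\in\Sigma_d$, w.h.p. its output is either a blocking set of $g$ or "large". If $g$ has size at most $w$, then w.h.p. the output is a blocking set.*

**Proof.** The query bound, disjointness and the size bound are immediate.

Fix a split. Every operation in Substep 2 is a tensor product across it. The records on one side are therefore independent of the codewords on the other side. A given variable matches a given task across the split with probability $2^{-\ell}$, so the algorithm is separating.

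For an isolated task, it follows that w.h.p. $T\subseteq\mathrm{Var}(g)$ and no other task controls a variable of $g$. Substep 3 then tests the definition of a blocking set. This part of the argument holds whatever the size of $g$.

Now suppose $g$ has size at most $w$. We may ignore the negligible error of Lemma 1. Every outcome in Substep 1 lies in $g^{-1}(0)$, so the restriction of $g$ never becomes constant.

Call a node of the formula **exposed** if, at every AND gate strictly above it, all children off the path have been forced to $1$. An exposed node stays exposed and is never forced to $1$. The root is exposed, and so are the children of an exposed OR gate.

Let $h$ be an exposed AND gate. The current function has the form $h+g'$, where $g'$ uses other variables. Its zero set is the product $h^{-1}(0)\times g'^{-1}(0)$. On this set the constrained generator is a sum of $A_h$ and a term acting on the other variables. The variables of $h$ therefore evolve by $e^{\theta A_h}$.

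Apply Lemma 3 to each pair of relevant variables below different children of $h$, and take a union bound over the pairs. After $(\log N)^{O(d)}$ iterations, w.h.p. all children of $h$ but one have been forced to $1$. The remaining child is then exposed.

After $d$ such stages, the current function is the OR of the exposed leaves. These leaves form a blocking set. By Lemma 2, their records in Substep 2 equal the codeword of the task. The other free variables of $g$ have all-zero records, which w.h.p. differ from the codeword. So $T$ is this blocking set, and the checks pass. ■

### 5.3 Finding all the relevant variables

Let $T$ be a blocking set of $g\in\Sigma_d$, with $d\ge2$. Consider the input that is $0$ exactly on $T$. Raising any $t\in T$ changes every gate above $t$ from $0$ to $1$. It follows that all children of an OR gate above $t$ contain variables of $T$, while exactly one child of an AND gate above $t$ does.

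For each such AND gate $v$, let $c_v$ be the conjunction of its other children, and let $C_v=\mathrm{Var}(c_v)$. The sets $C_v$ are disjoint and cover $\mathrm{Var}(g)\setminus T$. Distributivity gives
$$g=\bigvee_{t\in T}\,(x_t\wedge\varphi_t),\qquad \varphi_t=\bigwedge_{v\text{ above }t}c_v.\tag{7}$$
Each $\varphi_t$ has at most $d$ factors $c_v$. It is a restriction of a child of the root, so it lies in $\Pi_{d-1}$. The **weight** of $v$ is the number of variables of $T$ below it.

The functions $\varphi_t$ may overlap heavily. We control the overlap by finding the sets $C_v$ in decreasing order of weight.

**Proposition 1.** *For every fixed $d\ge1$ and every $w$, there are $(\Sigma_d,w)$-finders and $(\Pi_d,w)$-finders that use $\tilde O(\sqrt w)$ queries.*

**Proof.** We use induction on $d$. By duality, it suffices to treat $\Sigma_d$.

*The algorithm.* Query the all-zero and all-one inputs. A task whose two responses agree outputs the empty set. The other tasks run the algorithm of Lemma 5. A task idles once it has produced a final output, and "large" is always final. If $d=1$, the blocking set is $\mathrm{Var}(g)$ and we are done.

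For $d\ge2$, run phases $i=\lceil\log_2w\rceil,\dots,1,0$. Phase $i$ is as follows.

1. Each task samples $R\subseteq T$, including each element independently with probability $\min(1,\ell/2^i)$.
2. For $\sigma=1,2,4,\dots,2^{\lceil\log_2w\rceil}$:
   - A task with $|R|>4\ell w/\sigma$ outputs "large".
   - Each remaining task creates one subtask for each $t\in R$.
   - The $(\Pi_{d-1},\sigma)$-finder, strengthened by Lemma 4 with $\beta=2\ell$, is run on all subtasks together.
   - Each $t$ whose subtask returns a set is removed from $R$.
3. A task whose set $R$ is still nonempty outputs "large". All variables in returned sets are **retired**, that is, fixed to $1$ in later phases.

Finally, each task outputs the union of $T$ and the sets returned by its subtasks, or "large" if this union has more than $w$ elements.

*The oracle for the subtasks.* Its variables are those that are not retired and lie in none of the sets $T$. Each task sets $T\setminus R$ to $0$ and runs the coherent form of Lemma 2 on the qubits of $R$, with size bound $\min(w,\lceil4\ell w/\sigma\rceil)$. It adds the result to the answer qubits of its subtasks. When running the circuit backwards, it again uses $U$ for each query. All other registers used here belong to the environment of the new oracle.

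This costs $\tilde O(\sqrt{w/\sigma})$ queries to $U$. Each recursive call uses the new oracle $\tilde O(\sqrt\sigma)$ times, and there are $O(\log^2N)$ calls. The total is $\tilde O(\sqrt w)$.

*Separation.* Fix a split of $U$. By Lemma 5, w.h.p. every $T$ lies on the side of its task. The new oracle then has a corresponding split, with each subtask on the side of its parent. By induction, the returned sets respect this split. Hence the algorithm is separating.

*Correctness.* Consider an isolated task with nonconstant $g\in\Sigma_d$ that has obtained a blocking set $T$. By separation, w.h.p. no other task retires a variable of $g$.

Let $\tilde\varphi_t$ be $\varphi_t$ with the retired variables fixed to $1$. By (7), for each assignment $y$ to the variables of the new oracle, $g$ is the OR of $\{t\in R:\tilde\varphi_t(y)=1\}$. Up to negligible error, the subtasks of this task therefore lie on a faithful side, with functions $\tilde\varphi_t\in\Pi_{d-1}$.

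We claim that at the start of phase $i$, the retired variables of $g$ form a union of whole sets $C_v$, including all those of weight greater than $2^i$. This holds initially because $|T|\le w$.

Assume it for phase $i$. By Chernoff bounds, w.h.p. the sample has both of the following properties:

- Each $v$ of weight at most $2^i$ has at most $2\ell$ sampled variables below it.
- Each $v$ of weight greater than $2^{i-1}$ has at least one sampled variable below it.

If $\tilde\varphi_t$ and $\tilde\varphi_{t'}$ share a variable, then $t'$ lies below the highest $v$ above $t$ for which $C_v$ is nonempty and not retired. This $v$ has weight at most $2^i$. Thus each sampled function overlaps at most $2\ell$ others, and each variable occurs in at most $2\ell$ sampled functions. By Lemma 4, all the subtasks answer correctly.

Unless the task outputs "large", the phase therefore retires $\mathrm{Var}(\tilde\varphi_t)$ for every sampled $t$. These sets are unions of whole sets $C_v$, and they cover every remaining $C_v$ of weight greater than $2^{i-1}$. This proves the claim. After phase $0$, every $C_v$ has been retired. So any set that the task outputs equals $\mathrm{Var}(g)$.

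It remains to show that the task does not output "large" when $g$ has size at most $w$. For $\sigma=1$, we have $|R|\le w$. For $\sigma>1$, every remaining $\tilde\varphi_t$ has size greater than $\sigma/2$, and their sizes sum to at most $2\ell w$. Hence $|R|\le4\ell w/\sigma$. The last value of $\sigma$ is at least $w$, so $R$ is empty at the end of the phase. ■

### 5.4 Recovering the formula

We now learn $g\in\Sigma_d$ when $\mathrm{Var}(g)$ is known and has size $w$. For $d=1$, or for constant $g$, this takes at most one query. For $d\ge2$ there are two substeps.

**Substep 1: Decomposing the top OR.** Run the algorithm of Proposition 1 with $g$ as the only task. Within each phase, merge overlapping returned sets until they are disjoint, and call the resulting nonempty sets **groups**. The groups partition $\mathrm{Var}(g)\setminus T$. Each is a union of whole sets $C_v$ and lies within one child of the root.

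Say that $t\in T$ is **adjacent** to a group if $\varphi_t$ depends on some variable of that group. Each $t$ is adjacent to at most $d$ groups. To find them, set each group independently to all zeros or all ones, with equal probabilities, and compute all values $\varphi_t$ by Lemma 2.

We have $\varphi_t=1$ exactly when all groups adjacent to $t$ are set to ones. For any nonadjacent group, with probability at least $2^{-d-1}$ that group is set to zeros while $\varphi_t=1$. Thus $O(\log N)$ repetitions determine all adjacencies w.h.p.

The connected components of the adjacency relation partition $\mathrm{Var}(g)$ into sets $X_1,\dots,X_m$. Let $g_j$ be $g$ with all variables outside $X_j$ fixed to $0$. Each term of (7) lies within one component, so $g=g_1+\dots+g_m$. Each $X_j$ lies within one child of the root, so $g_j\in\Pi_{d-1}$. Moreover, $\mathrm{Var}(g_j)=X_j$.

**Substep 2: Learning the parts together.** For each power of two $\sigma$, consider the parts with $\sigma/2<|X_j|\le\sigma$. There are at most $2w/\sigma$ of them. By induction and duality, each can be learned with $\tilde O(\sqrt\sigma)$ queries. We run these learners side by side.

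Suppose they submit inputs $y_j$, possibly in superposition. Introduce one bit $u_j$ for each of these parts. Consider the input to $g$ that equals $y_j$ on $X_j$ whenever $u_j=1$, and is zero everywhere else. As a function of $u$, the response is the OR of $\{u_j:g_j(y_j)=1\}$.

The coherent form of Lemma 2 therefore answers all the learners with $\tilde O(\sqrt{w/\sigma})$ queries to $g$. The total for each $\sigma$ is $\tilde O(\sqrt w)$.

Every coalition formula of depth $d$ lies in $\Sigma_{d+1}$, and Proposition 1 supplies its relevant variables. This proves our main result.

**Theorem 3.** *Fix $d$. Given $q$, a coalition formula of depth $d$ that depends on at most $q$ of $N$ variables can be learned exactly, w.h.p., with $O(\sqrt q\,\mathrm{polylog}\,N)$ quantum membership queries. In particular, a PM-DNF function with $q$ known inputs can be learned with $O(\sqrt q\,\mathrm{polylog}\,q)$ queries.* ■

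**Several unanimous coalitions.** Adiga et al. (2020) propose studying functions that require more than one unanimous coalition. These reduce to Theorem 3.

**Corollary 1.** *Suppose there are at least $k\ge1$ disjoint coalitions, of total size at most $q$, and $f=1$ exactly when at least $k$ of them are unanimous. Then $f$ can be learned w.h.p. with $\tilde O(k\sqrt q)$ quantum membership queries.*

**Proof.** By binary search, find the shortest prefix of the variables that makes $f=1$ when it is set to $1$ and the rest to $0$. This prefix contains exactly $k$ coalitions. With the variables outside it fixed to $0$, $f$ is the AND of their union $S$, which we learn by Theorem 3.

Fix one variable of $S$ to $0$ and the others to $1$. Then $f$ is the OR of the coalitions outside $S$, which we also learn. If there are none, $f$ is the AND of $S$.

Otherwise, fix one outside coalition to $1$ and all other variables outside $S$ to $0$. For any $y\in S$, fixing $y=0$ now turns $f$ into the AND of $S$ minus the coalition of $y$. So $k$ further applications of Theorem 3 find the coalitions in $S$. ■

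### 5.5 Inferring the network and all local functions

**Theorem 4.** *Fix $d$. Consider a SyDS on $n$ nodes, with maximum degree at most a given $\Delta\ge1$, whose local functions are coalition formulas of depth $d$.*

*(a) If the graph $G$ is known, all local functions can be learned w.h.p. with $O(\chi(G^2)\sqrt\Delta\,\mathrm{polylog}\,n)$ quantum successor queries.*

*(b) If $G$ is unknown, both $G$ and the local functions can be learned w.h.p. with $O(\Delta^{5/2}\,\mathrm{polylog}\,n)$ quantum successor queries.*

**Proof.** For (a), use a proper coloring of $G^2$, as in (Adiga et al. 2020). Nodes of the same color have disjoint closed neighborhoods. They can therefore run the algorithm of Theorem 3 with shared successor queries while the other nodes idle.

For (b), regard the successor query as a shared oracle with one task per node. All tasks lie on a single faithful side. Each local function has size at most $\Delta+1$ and shares variables with at most $\Delta^2$ others. Proposition 1 and Lemma 4 find all the sets $\mathrm{Var}(f_v)$ with $\tilde O(\Delta^2\sqrt\Delta)$ queries. These sets are the closed neighborhoods, so they determine $G$. Now apply (a), using $\chi(G^2)\le\Delta^2+1$. ■

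By Theorem 2, the bound in (b) is optimal up to the polylogarithmic factor when $d\ge2$ and $n\ge\Delta^3$.

## 6 Future Work

Our upper bound loses a polylogarithmic factor at each level of nesting, whereas the lower bound grows only as $\sqrt d$. It remains open whether $\sqrt{qd}$ is the right order, up to one fixed power of $\log N$, for all depths. Even at depth two, we do not know whether the logarithmic factors can be removed. We have not determined the optimal dependence on $k$ in Corollary 1, and we have not analyzed gate complexity. Finally, the proof of Lemma 1 uses only a bound on approximate degree, so it may help in learning coalitions that overlap in limited ways.
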